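# A Short Proof of the Complexity Estimate for a Bundle Method That Discards Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yarullin's proximal bundle method minimizes a finite convex function on $\mathbb R^n$ with bounded level sets. It discards all cutting planes after each serious step, and at that moment any other relaxation method may intervene. We give a short proof of its complexity estimate, with the original constants and for every accuracy $\varepsilon$ at which the estimate is positive. Iterations are counted until an $\varepsilon$-solution is obtained as a proximal centre. One strong convexity inequality, the newest cutting plane and the triangle inequality bound the sum of squares of the predicted decreases between two discards. The estimate then follows by counting. No duality, aggregate subgradient or nonlinear recurrence is needed.

**Keywords:** Nondifferentiable optimization · Bundle methods · Mixed algorithms · Cutting planes · Iteration complexity

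## 1 Introduction

A mixed algorithm lets several minimization methods take turns in improving the current point. Yarullin [1] built such algorithms on a proximal bundle method that restarts its model after each serious step. The main result of that paper, Theorem 4, is an explicit bound on the number of iterations needed to find an $\varepsilon$-solution of a convex problem with bounded level sets. Its proof uses six lemmas, a corollary and three earlier theorems, one of which is a quoted description of the dual subproblem.

Here we derive the same bound from two short lemmas. The statement in [1] needs two clarifications. The accuracy must be small enough for the bound to be positive, and the count must end when the solution is obtained, which may be in the middle of a call of the inner procedure. Remark 3 shows that the bound is false without either of them.

## 2 Problem Setting

Let $f:\mathbb R^n\to\mathbb R$ be convex, with bounded level sets $L(y)=\{x: f(x)\le f(y)\}$. Write $f^*$ for its minimum value and $x^*$ for a minimizer. Given $\varepsilon>0$, we seek a point of
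$$X^*(\varepsilon)=\{x: f(x)\le f^*+\varepsilon\}.$$

Fix a starting point $z_0$ and parameters $\mu>0$, $\theta\in(0,1)$. We assume that $\Delta=f(z_0)-f^*>0$, since otherwise no iteration is needed. The constants are those of [1, Corollary 1 and Theorem 4]:

- $\rho$ is the diameter of $L(z_0)$;
- $\eta>0$ bounds the norms of the subgradients of $f$ on $L(z_0)$;
- $\zeta>0$ bounds them at all points within distance $2\eta/\mu$ of $L(z_0)$.

We use two textbook facts. The subgradients of a finite convex function are bounded on bounded sets [2, Theorem 24.7], so $\eta$ and $\zeta$ exist. A finite $\mu$-strongly convex function $\varphi$ has a unique minimizer $y$, and [3, Theorem 5.25]
$$\varphi(u)\ge\varphi(y)+\frac\mu2\|u-y\|^2\qquad\text{for all }u. \tag{1}$$

## 3 Minimization Method

We begin with the inner procedure $\pi(\bar x,\bar\xi)$ of [1]. Its inputs are a point $\bar x\in L(z_0)$ and a tolerance $\bar\xi>0$.

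**Step 0.** Put $k=0$ and $x_0=\bar x$.

**Step 1.** Put $i=0$ and $x_{k,0}=x_k$.

**Step 2.** Take any $s_{k,i}\in\partial f(x_{k,i})$. Let $x_{k,i+1}$ minimize
$$\varphi_{k,i}(u)=\max_{0\le j\le i}\{f(x_{k,j})+\langle s_{k,j},u-x_{k,j}\rangle\}+\frac\mu2\|u-x_k\|^2,$$
and put $\delta_{k,i}=f(x_k)-\varphi_{k,i}(x_{k,i+1})$.

**Step 3.** If $\delta_{k,i}\le\bar\xi$, return a point with the least value of $f$ among $x_{k,0},\dots,x_{k,i+1}$.

**Step 4.** If $f(x_{k,i+1})\le f(x_k)-\theta\delta_{k,i}$, make a *serious step*: take any $x_{k+1}$ with $f(x_{k+1})\le f(x_{k,i+1})$, increment $k$ and go to Step 1. Otherwise make a *null step*: increment $i$ and go to Step 2.

*Remark 1.* An *iteration* is one execution of Step 2. The iterations of a call that share the index $k$ form a *cycle* with *centre* $x_k$. A serious step lowers the value at the centre by at least $\theta\delta_{k,i}>0$, and the returned point is no worse than the last centre. Hence all centres and the returned point lie in $L(z_0)$. The free choice of $x_{k+1}$ is what permits mixed algorithms, and we do not restrict it.

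The main task in any complexity analysis of such a procedure is to bound the length of a cycle. In [1] this is done by a one-step decrease estimate obtained through the dual subproblem. For the classical proximal bundle method, Kiwiel [4] proved the first $O(\varepsilon^{-3})$ bound. Díaz and Grimmer [5] solve a two-cut subproblem in closed form, derive a recurrence $\delta_{i+1}\le\delta_i-c\delta_i^2$, and combine it with a lower bound on the exact proximal gap. Liang and Monteiro [6] analyse a variant with a different serious-step test. The argument closest to ours is that of Liao and Zheng [7]. They bound the model error by the distance between consecutive trial points and obtain a nonlinear recurrence for the gap between the Moreau envelope and the subproblem value. These papers also cover bundle rules or function classes that we do not consider.

The idea that strong convexity forces consecutive trial points together is classical; see Correa and Lemaréchal [8]. The inequalities of Lemma 1 are also known: (2) and (3) appear in [9, (4.7), (4.8)], (3) appears in [7, Lemma 2] and [1, (44)], and (4) is essentially [1, Lemma 4]. We obtain all three by substitution in (1). The main simplification is Lemma 2. It uses the failed descent test in a *linear* inequality and treats the whole cycle with one triangle inequality. It requires neither the exact proximal problem nor an estimate of the model error.

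In both lemmas we fix a cycle and drop the index $k$. Thus we write $x=x_k$, $y_i=x_{k,i}$, $s_i$, $\varphi_i$, $\delta_i$, and we put $d_i=\|y_{i+1}-y_i\|$. Note that $y_0=x$.

**Lemma 1.** *Every iteration $i$ of the cycle satisfies*
$$\frac\mu2\|y_{i+1}-x\|^2\le\delta_i, \tag{2}$$
$$\frac\mu2 d_i^2\le\delta_{i-1}-\delta_i\qquad\text{if } i\ge1, \tag{3}$$
$$f(x)-f^*\le\delta_i+\rho\sqrt{2\mu\delta_i}. \tag{4}$$

*Proof.* Cutting planes lie below $f$, so (1) gives, for all $u$,
$$f(x)-\delta_i+\frac\mu2\|u-y_{i+1}\|^2\le\varphi_i(u)\le f(u)+\frac\mu2\|u-x\|^2. \tag{5}$$
Taking $u=x$ gives (2). The left inequality with index $i-1$ and $u=y_{i+1}$ gives (3), because $\varphi_{i-1}(y_{i+1})\le\varphi_i(y_{i+1})=f(x)-\delta_i$. Taking $u=x^*$ and expanding the square gives
$$f(x)-f^*\le\delta_i+\mu\langle x^*-x,\,y_{i+1}-x\rangle .$$
Since $\|x^*-x\|\le\rho$, inequality (4) now follows from (2). ∎

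**Lemma 2.** *If the cycle contains the iterations $0,\dots,m$, then*
$$\sum_{i=0}^m\delta_i^2\le 2Q,\qquad\text{where } Q=\frac{\eta^2\zeta^2}{\mu^2(1-\theta)^2}.$$

*Proof.* The first trial point is $y_1=x-s_0/\mu$, so $\delta_0=\frac\mu2d_0^2\le\eta^2/(2\mu)$. By (2) and (3), $0\le\delta_i\le\delta_0$ and every $y_i$ lies within $\eta/\mu$ of $x$. Hence $\|s_i\|\le\zeta$. Summing (3) gives
$$\sum_{i=0}^m d_i^2\le d_0^2+\frac{2\delta_0}{\mu}\le\frac{2\eta^2}{\mu^2}. \tag{6}$$

Put $\delta_{-1}=0$. Then $f(y_i)\ge f(x)-\theta\delta_{i-1}$. For $i=0$ this is an equality, and for $i\ge1$ it holds because iteration $i-1$ ended in a null step. The newest cutting plane therefore gives
$$f(x)-\delta_i=\varphi_i(y_{i+1})\ge f(y_i)+\langle s_i,y_{i+1}-y_i\rangle\ge f(x)-\theta\delta_{i-1}-\zeta d_i,$$
that is,
$$\delta_i\le\theta\delta_{i-1}+\zeta d_i. \tag{7}$$

Let $\delta=(\delta_0,\dots,\delta_m)$ and $d=(d_0,\dots,d_m)$. The shifted vector $(0,\delta_0,\dots,\delta_{m-1})$ is no longer than $\delta$. By (7) and the triangle inequality in $\mathbb R^{m+1}$,
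$$\|\delta\|\le\theta\|\delta\|+\zeta\|d\|.$$
Thus $\|\delta\|\le\zeta\|d\|/(1-\theta)$, and (6) completes the proof. ∎

The method of [1] calls $\pi$ with decreasing tolerances.

**Step 0.** Choose $\kappa>0$ and $\sigma\in(0,1)$, and put $t=0$.

**Step 1.** Put $\xi_t=\kappa\sigma^t$ and $z_{t+1}=\pi(z_t,\xi_t)$. We refer to this as *call $t$*.

**Step 2.** Increment $t$ and go to Step 1.

*Remark 2.* By Remark 1, the value of $f$ at the centre never increases during the run, including when a new call starts. So every call starts in $L(z_0)$, and both lemmas apply to every cycle.

**Theorem 1.** *Under the assumptions of Section 2, let $\varepsilon>0$ and put*
$$\hat\rho=\rho\sqrt{2\mu}+\sqrt\kappa,\qquad \xi=\min\Big\{\kappa,\frac{\varepsilon^2}{\hat\rho^2}\Big\},\qquad T=\Big\lceil\log_\sigma\frac\xi\kappa\Big\rceil,\qquad A=\Big\lceil\frac{\Delta}{\theta\xi}\Big\rceil,\qquad q=\frac Q{\xi^2}.$$
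*Let $N$ be the number of iterations from the start of the method up to and including the first iteration of call $T$ with $\delta_{k,i}\le\xi$. Then this iteration exists, its centre belongs to $X^*(\varepsilon)$, and*
$$N\le(T+A)\lceil2q\rceil. \tag{8}$$
*If $\varepsilon<\hat\rho\sqrt\kappa$, then in particular the estimate of [1, Theorem 4] holds:*
$$N\le\big\lceil2\log_\sigma\varepsilon-\log_\sigma\kappa-2\log_\sigma\hat\rho\big\rceil\left\lceil\frac{(f(z_0)-f^*)\hat\rho^2}{\theta\varepsilon^2}\right\rceil\left\lceil1+\frac{16\eta^2\zeta^2\hat\rho^4}{\mu^2(1-\theta)^2\varepsilon^4}\right\rceil. \tag{9}$$

*Proof.* The number $T$ is the least $t\ge0$ with $\xi_t\le\xi$. Consider the run up to the iteration in question, or the whole run if that iteration never occurs. Call $T$ cannot end before it, so only calls $0,\dots,T$ are involved. In this part of the run, every null or serious step is made with $\delta_{k,i}>\xi$.

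If a cycle has $m$ null steps, Lemma 2 gives $m<2q$. So a cycle has at most $\lceil2q\rceil$ iterations. Each serious step lowers the value at the centre by more than $\theta\xi$, so there are at most $A-1$ serious steps. Every cycle begins either at the start of a call or after a serious step. Hence there are at most $(T+1)+(A-1)$ cycles.

The iteration in question therefore occurs, and (8) holds. By (4) and $\xi\le\kappa$, its centre $x$ satisfies
$$f(x)-f^*\le\sqrt\xi\,\big(\sqrt\xi+\rho\sqrt{2\mu}\big)\le\hat\rho\sqrt\xi\le\varepsilon .$$

If $\varepsilon<\hat\rho\sqrt\kappa$, then $\xi=\varepsilon^2/\hat\rho^2$, $T\ge1$, and the right side of (9) equals $TA\lceil1+16q\rceil$. We have $T+A\le2TA$. We also have $2\lceil2q\rceil\le\lceil1+16q\rceil$, because the integer $2\lceil2q\rceil-1$ is less than $1+4q$. So (8) implies (9). ∎

*Remark 3.* The number $N$ includes all iterations of calls $0,\dots,T-1$, which are the ones summed in the proof in [1]. It also includes the further iterations needed to guarantee accuracy $\varepsilon$. Neither clarification made in Section 1 can be dropped. To see this, take $f(x)=x^2/2$ on $\mathbb R$, $z_0=1$, $\mu=2$, $\theta=1/2$, $\varepsilon=1/10$, and $x_{k+1}=x_{k,i+1}$ in Step 4.

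(a) The first factor of (9) is positive exactly when $\varepsilon<\hat\rho\sqrt\kappa$. For $\kappa=10^{-4}$ this fails and the right side of (9) is nonpositive, although $z_0\notin X^*(\varepsilon)$. Estimate (8) has no such restriction.

(b) Estimate (9) does not bound the time until some call *returns* an $\varepsilon$-solution. Let $\kappa=1$. Call 0 returns $z_1=1/2\notin X^*(\varepsilon)$. Call 1 halves the centre $x$ until $x^2/4\le\sigma$, so its length tends to infinity as $\sigma\to0$. The right side of (9), however, is the same for all $\sigma\le1/2500$.

*Remark 4.* Although this is not needed for Theorem 1, the same inequalities give the order $O(\varepsilon^{-3})$ known from [4, 5]. Apply the triangle inequality to (7) from an index $l$ onwards and use (3). This gives
$$(1-\theta)\Big(\sum_{i\ge l}\delta_i^2\Big)^{1/2}\le\delta_l+\zeta\sqrt{2\delta_l/\mu}.$$
Since always $\delta_i\le\eta^2/(2\mu)$, this inequality and (4) yield
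$$\sum_{i\ge l}\delta_i^2\le C_1\delta_l,\qquad f(x)-f^*\le C_2\sqrt{\delta_i},$$
where $C_1=(\eta+2\zeta)^2/(2\mu(1-\theta)^2)$ and $C_2=\rho\sqrt{2\mu}+\eta/\sqrt{2\mu}$.

For $a>0$, consider the iterations with $a<\delta_{k,i}\le2a$. The first bound, applied at the earliest of them in a cycle, shows that the cycle contains at most $2C_1/a$ of them. The second, applied at the earliest serious step among them, shows that the whole run contains at most $C_2\sqrt{2a}/(\theta a)$ such serious steps. Summing over $a=\xi,2\xi,4\xi,\dots$ and counting cycles as before, we obtain
$$N\le\Big(T+1+\frac{5C_2}{\theta\sqrt\xi}\Big)\Big(1+\frac{4C_1}{\xi}\Big).$$
This is $O(\varepsilon^{-3})$ as $\varepsilon\to0$ with the other data fixed.

## 4 Conclusion

The complexity estimate of [1] follows from two sums. Within a cycle the squares of the predicted decreases have a bounded sum, and over the serious steps the decreases themselves have a bounded sum. This proves the estimate with its original constants for every $\varepsilon$ at which it is positive, with iterations counted until an $\varepsilon$-solution is obtained as a centre. The proof covers all mixed algorithms allowed by the method.
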